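\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\dn}{\mathsf{dn}}
\newcommand{\tie}{\mathsf{t}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The Optimal Horizon for Polynomial-Time Memoryless Control With
Temporal Logic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how quickly an efficiently computed policy can bring a Markov
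decision process (MDP) to the accepting end components of a temporal logic
specification. Following Fu and Topcu, the policy must be memoryless on the
product of the MDP and the specification automaton, and some optimal policy
of this kind is assumed to come within $\epsilon$ of its value in $T$ steps
from every state. Their theorem asserts that error $3\epsilon$ at the same
horizon $T$ is attainable in polynomial time. We show that, given the
transition graph and a simulator, this is possible if and only if
$\NP=\RP$. Assuming $\NP\ne\RP$, we determine the factor by which the
horizon must grow, for small $\epsilon$ and large $T$. The factor is
$\Theta(\log(1/\epsilon))$ if the transition probabilities have to be
learned, and $(1+o(1))\log_2\log_2(1/\epsilon)$ if they are known. If the
specification can be satisfied almost surely from every state, the
threshold is $2$ in both settings, and the best error at horizon $cT$, for
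fixed $c\ge1$, is $\epsilon^{c-1+o(1)}$. Our algorithms return
deterministic memoryless policies, and our lower bounds also cover
randomized ones.
\end{abstract}

\section{Introduction}

A controller for a temporal logic task should succeed with nearly the best
possible probability, and it should not take long to do so. In a Markov
decision process (MDP), success is secured once the system enters an
accepting end component of the product of the MDP with the specification
automaton. Policies that enter these components equally often can differ
enormously in speed. For a patrolling robot, one optimal policy may reach
the patrol route in minutes while another wanders for days.

Fu and Topcu \cite{FT} formulated a probably approximately correct (PAC)
guarantee that covers both requirements. They assume that an optimal policy
has \emph{$\epsilon$-state value mixing time} $T$: from every state, its
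probability of arriving within $T$ steps is within $\epsilon$ of its
probability of ever arriving. Their Theorem~1 states that one can learn, in
polynomial time, a memoryless policy on the product whose $T$-step
probability is within $3\epsilon$ of the optimum from every state. The
policy is to be found by finite-horizon value iteration. That procedure,
however, returns a policy that depends on the number of steps left. A
controller with a step counter can use it. Whether a memoryless policy with
the stated guarantee can be found efficiently is a separate question.

In this paper we determine the best guarantee of this form. Suppose that
$\NP\neq\RP$, and call $H/T$ the \emph{stretch} of a horizon $H$. For small
$\epsilon$ and large $T$, the threshold stretch at which a polynomial-time
algorithm can return a memoryless policy with error $3\epsilon$ is as
follows.
\begin{center}\small
\begin{tabular}{lll}
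\toprule
Setting & Stretch & Thms.\\
\midrule
All optimal values are $1$ & $2$ & \ref{th:asup}, \ref{th:aslow}\\
Known model & $(1+o(1))\log_2\log_2\frac1\epsilon$ &
\ref{th:planup}, \ref{th:planlow}\\
Learned model & $\Theta(\log\frac1\epsilon)$ &
\ref{th:learnup}, \ref{th:learnlow}\\
\bottomrule
\end{tabular}
\end{center}
The learner is given the transition graph and a simulator. The first row
holds for both known and learned models. The lower bounds hold for the
single specification $\square\lozenge\goal$ and with any constant in place
of $3$. They are purely computational, since polynomially many samples
suffice for stretch $1$. In particular, an efficient learner needs an
exponentially larger stretch than an efficient planner, although it can
estimate every transition probability to any inverse polynomial accuracy.

Earlier work falls into two groups. The first concerns samples. General
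temporal objectives are not PAC learnable without further information
\cite{YLC,ABBJ}. Positive results use a least transition probability
\cite{AKW,VLCY}, a recurrence time of all memoryless policies \cite{PST},
or an expected conditional distance \cite{SBC,ACK}. These results bound the
probability of eventual success, and in \cite{VLCY} also an expected cost,
rather than the probability of success by a deadline. The second group
concerns finite-horizon planning. Optimal time-dependent policies are
computable in time polynomial in the horizon \cite{PT}. For memoryless
deterministic policies, the decision problem is in $\NP$ \cite{MGLA}, and
even approximation is $\mathsf P$-hard \cite{LGM}. Reference \cite{AFPS}
compares policies on all sufficiently long horizons. Hardness at one fixed
horizon would not settle our question, because our algorithms may lengthen
the horizon and are promised a policy that is fast from every state. Gaps
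between sample and time complexity are known for reinforcement learning
with linear function approximation \cite{KLLM}; our MDPs are tabular.

We borrow several ideas. Our potentials are computed by the lifting method
used for energy games \cite{BCDGR}. Exponential potentials come from
risk-sensitive control \cite{HM}, and taking the geometric mean of iterates
is a standard way to obtain a sub-eigenvector. The time-varying test
function in Theorem~\ref{th:planup} is modeled on hypercontractive mixing
bounds \cite{DSC}. Enforcing a consistent assignment through shared states
goes back to hardness proofs for memoryless control under partial
observation \cite{Lit}. The main new ingredients are a concave potential
that gives the sharp leading constant, a family of MDPs that matches it,
and a construction that conceals which actions are optimal from a learner.

\section{Preliminaries}

\subsection{Specifications and state values}

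Let $M$ be a labeled MDP with finite state set $Q$, finite action set
$\Sigma$ and transition function $P$. Its \emph{structure} is the set of
triples $(q,a,q')$ with $P(q,a,q')>0$. Every state has an enabled action,
and only enabled actions are considered. The specification is a
deterministic Rabin automaton with state set $S$. The product MDP $\calM$
has state set $V=Q\times S$. Its first coordinate moves according to $P$,
and its second reads the label of the new state. For a function $G$ on $V$,
let $\Delta_aG(v)$ be the expectation of $G$ after action $a$ at $v$.

Let $\calC\subseteq V$ be the union of the accepting end components, in the
standard sense of \cite{BK}. It is computable in polynomial time from the
structure, the labels and the automaton. Let $X_t$ be the state at time $t$
and let $\tau=\inf\{t\ge0:X_t\in\calC\}$. A \emph{policy} is a map
$f:V\to\Sigma$, and a \emph{randomized policy} assigns a distribution over
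actions to each state. Both are memoryless. As in \cite{FT}, set
\[
U^f(v,H)=\Pr\nolimits^f_v(\tau\le H),\quad
U^*(v)=\max_f\Pr\nolimits^f_v(\tau<\infty).
\]
A policy is \emph{optimal} if it attains $U^*(v)$ for all $v$.

\begin{definition}
The \emph{error} of $f$ at horizon $H$ is
\[
\err(f,H)=\max_{v\in V}\bigl(U^*(v)-U^f(v,H)\bigr).
\]
The product is \emph{$(\epsilon,T)$-mixing} if some optimal policy $f^*$
has $\err(f^*,T)\le\epsilon$.
\end{definition}

Throughout, $T$ is a positive integer, $\epsilon\in(0,1/4]$ is rational,
and $L_\epsilon=\log_2\log_2(1/\epsilon)$. Inequalities between functions
are pointwise.

\subsection{Optimal policies in a known MDP}
\label{sec:known}

The function $U^*$ is the least nonnegative function that equals $1$ on
$\calC$ and satisfies $\Delta_aU^*\le U^*$ outside $\calC$ for all $a$. It
is computable by linear programming \cite{BK}. Call $a$ \emph{conserving}
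at $v\notin\calC$ if $\Delta_aU^*(v)=U^*(v)$. An optimal policy uses only
conserving actions outside $\calC$, so
\[
U^*(v)-U^{f^*}(v,T)=\E^{f^*}_v[U^*(X_T);\ \tau>T].
\]
Put
\[
W=\{v\notin\calC:U^*(v)\ge2\epsilon\},\qquad y=U^*/\epsilon\ \text{ on }W.
\]
Let $K_f$ be the transition matrix of $f$ restricted to $W\times W$, and
write $K_*=K_{f^*}$. Then $2\le y\le1/\epsilon$ and $K_fy\le y$ for every
$f$. In an $(\epsilon,T)$-mixing product we also have
\begin{equation}\label{eq:promise}
K_*^Ty\le\one ,
\end{equation}
where the superscript denotes a matrix power.

\subsection{Problem statement}

A \emph{planner} receives $M$ with rational probabilities, the automaton,
and $\epsilon,T,\delta$. A \emph{learner} receives the same input with $P$
replaced by its structure, and may sample from any $P(q,a,\cdot)$ at unit
cost. This access can simulate the trajectories and restarts used in
\cite{FT}. Planners and learners may be randomized. By definition, they run
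in time polynomial in the input length, $T$, $1/\epsilon$ and $1/\delta$.
Such an algorithm \emph{attains error $\epsilon'$ at horizon $H$} if, on
every $(\epsilon,T)$-mixing instance, it returns with probability at least
$1-\delta$ a policy $f$ with $\err(f,H)\le\epsilon'$.

\begin{problem}
Find the least horizon at which a planner, or a learner, attains error
$3\epsilon$.
\end{problem}

In all our lower bounds, $\delta=1/3$, the numbers $\epsilon$ and $T$ are
fixed constants, and the algorithm may return a randomized policy as a
table of rational numbers.

\section{Main result}

\subsection{Overview}

Condition \eqref{eq:promise} couples the actions taken at $T$ consecutive
steps. For the upper bounds, we replace it by a one-step inequality for a
single potential function. A policy that satisfies such an inequality can
be found efficiently, and the stretch is what is lost in the replacement.
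For the lower bounds, we show that this loss cannot be avoided.

\paragraph*{Example}
A robot travels around a loop. It descends $J$ floors slowly, in about $T$
steps, and then climbs back quickly. On each floor climbed, it completes
its task with probability $1-p$, where $p^J=\epsilon$. From any starting
point, one trip around the loop leaves error $\epsilon$. Now suppose that
on every floor the policy sometimes confuses the two directions of travel.
Then there are two adjacent floors between which the robot can shuttle.
Shuttling for $(c-1)T$ steps leaves the task unfinished with probability
about $\epsilon^{c-1}$, and the descent adds another $T$ steps. We will
make it $\NP$-hard to avoid this confusion.

\subsection{Estimating the model}

We use the following standard form of the simulation lemma \cite{KS,FT}.
Bars denote quantities in the empirical model, always computed with the
true set $\calC$.

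\begin{lemma}\label{lm:sim}
With $O(\alpha^{-2}(|Q|+\log(|Q||\Sigma|/\delta)))$ samples per
state-action pair of $M$, the following holds with probability at least
$1-\delta$. For all $a$ and all $G:V\to[0,1]$, we have
$|\Delta_aG-\overline\Delta_aG|\le\alpha$. Consequently
$|U^f(v,t)-\overline U{}^f(v,t)|\le t\alpha$ for all $v$, $t$ and $f$, even
if $f$ depends on time.
\end{lemma}
\begin{proof}
Hoeffding's inequality and a union bound over subsets of $Q$ make every
empirical row $\alpha$-accurate in $\ell_1$. Each row of the product is a
relabeled row of $M$. The second claim follows by induction on $t$.
\end{proof}

\subsection{Computing a potential}

In the next lemma, $W$ is any finite set, and $K_a(v,\cdot)$ is a
nonnegative row vector on $W$ for each action $a$ allowed at $v$. We are
also given positive nondecreasing functions $\psi_v$ on $\mathbb R$, real
numbers $\pi(v)$, a finite set $\Theta\subset\mathbb R$, and $\zeta,\xi>0$.
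For $\phi:W\to\mathbb R$, write $\psi[\phi]$ for the function
$v\mapsto\psi_v(\phi(v))$.

\begin{lemma}\label{lm:lift}
Suppose that some $f^*$ and some $\Phi:W\to[0,\Phi_{\max}]$ satisfy
\[
K_{f^*}\psi[\Phi+\theta]\le\psi[\Phi+\theta-\pi-\zeta]
\qquad(\theta\in\Theta).
\]
Without knowing them, one can find $f$ and $\phi:W\to[0,\Phi_{\max}]$ with
\begin{equation}\label{eq:lift}
K_f\psi[\phi+\theta]\le e^\xi\,\psi[\phi+\theta-\pi]
\qquad(\theta\in\Theta).
\end{equation}
The procedure has at most $1+|W|\Phi_{\max}/\zeta$ rounds. Each round
evaluates the logarithm of the ratio of the two sides of \eqref{eq:lift},
to accuracy $\xi/2$, for every state, action and $\theta$.
\end{lemma}
\begin{proof}
Start with $\phi=0$. For each $v$ and $a$, estimate
\[
\max_{\theta\in\Theta}\ \ln
\frac{K_a\psi[\phi+\theta](v)}{\psi_v(\phi(v)+\theta-\pi(v))}
\]
within $\xi/2$, and accept $a$ if the estimate is at most $\xi/2$. If every
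state has an accepted action, these actions satisfy \eqref{eq:lift}.
Otherwise, pick a state $v$ with none and increase $\phi(v)$ by $\zeta$.

It suffices to show that $\phi\le\Phi$ is preserved. Since $f^*(v)$ was
rejected, for some $\theta$ we have
\begin{align*}
\psi_v(\phi(v)+\theta-\pi(v))&<K_{f^*}\psi[\phi+\theta](v)\\
&\le\psi_v(\Phi(v)+\theta-\pi(v)-\zeta).
\end{align*}
Monotonicity gives $\phi(v)+\zeta<\Phi(v)$.
\end{proof}

\subsection{A potential from the mixing time}
\label{sec:pot}

Let $1/\eta\ge10$ be an integer, let $b=36/\eta^2$, and let $B$ be an
integer in $[e^b,e^b+2]$. Define
\[
\mu(r)=\int_0^r\frac{ds}{\max(s,1-s)}\qquad(0\le r\le1).
\]
Then $\mu(1)=2\ln2$, the derivative $\mu'$ is $4$-Lipschitz, and
\begin{equation}\label{eq:mu}
1\le\mu'\le2,\quad r\mu'(r)\le1,\quad(1-r)\mu'(r)\le1.
\end{equation}
We have made $\mu'$ as large as the last two inequalities permit. This is
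the source of the base $2$ in our bound. On the convex set
$\Omega=\{(Y,g_0,\dots,g_{T-1}):Y\ge B,\ 1\le g_t\le Y\}$ define
\begin{align*}
\Phi(Y,g)&=\frac{1-\eta}{2T}\sum_{t=0}^{T-1}
\mu\Bigl(\frac{\ln g_t}{\ln Y}\Bigr)\in[0,\ln2],\\
\Psi(Y,\theta)&=\min\bigl\{Y,\ \exp\bigl(e^\theta\sqrt{\ln Y}\bigr)\bigr\}.
\end{align*}

\begin{lemma}\label{lm:concave}
For every real $\theta$, the function $\Psi(Y,\Phi(Y,g)+\theta)$ is concave
on $\Omega$ and nondecreasing in $Y$.
\end{lemma}

The calculation is in the Appendix. We apply it with the notation of
Section~\ref{sec:known} and the following functions on $W$:
\[
Y=B+y,\qquad w=\ln Y,\qquad g_t=\one+K_*^ty.
\]
Put $\psi_v(\theta)=\Psi(Y(v),\theta)$ and
$\Phi^*=\Phi(Y,g_0,\dots,g_{T-1})$. Call $v$ \emph{high} if $y(v)\ge B$ and
\emph{low} otherwise. At low states, $w\le b+1$. Finally, let
\[
\kappa=(1-3\eta)\ln2,\qquad\zeta=\frac1{16bT},
\]
and let $\pi=\kappa/T$ at high states and $\pi=\zeta$ at low states. Note
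that $\pi\ge\zeta$ everywhere.

\begin{lemma}\label{lm:drift}
In an $(\epsilon,T)$-mixing product,
$K_*\psi[\Phi^*+\theta]\le\psi[\Phi^*+\theta-\pi-\zeta]$ for all real
$\theta$.
\end{lemma}
\begin{proof}
Fix $v$. Put mass $K_*(v,v')$ on the point
$(Y,g_0,\dots,g_{T-1})(v')\in\Omega$, and put the remaining mass on
$(B,1,\dots,1)$. The mean of this distribution is
$(B+K_*y,g_1,\dots,g_T)(v)$. Since $\Psi\ge0$ and $K_*y\le y$,
Lemma~\ref{lm:concave} and Jensen's inequality give
\begin{align*}
K_*\psi[\Phi^*+\theta]&\le\Psi(Y,\Phi(Y,g_1,\dots,g_T)+\theta)\\
&=\psi[\Phi^*+\theta-d/T],
\end{align*}
where
\[
d=\tfrac{1-\eta}{2}\bigl(\mu(\ln g_0/w)-\mu(\ln g_T/w)\bigr).
\]
Here $g_0=1+y\ge3$, and $g_T\le2$ by \eqref{eq:promise}. At a high state,
both $w-\ln g_0$ and $\ln g_T$ are at most $\ln2$. Using $\mu'\le2$ and
$w\ge b$, we get
\[
d\ge(1-\eta)(1-2/b)\ln2\ge\kappa+1/(16b).
\]
At a low state, $\mu'\ge1$ gives $d\ge0.45\ln(3/2)/(b+1)\ge1/(8b)$. In both
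cases $d/T\ge\pi+\zeta$.
\end{proof}

\subsection{Hiding the fast policy}

Our hard MDPs have an absorbing state $\goal$, and the specification is
$\square\lozenge\goal$. Its two-state automaton records whether the current
state is $\goal$. The product states with a correct record form a copy of
$M$ in which $\calC=\{\goal\}$. Every other product state has the same
transitions as its correct counterpart. We may therefore work with $M$
itself.

\begin{definition}
A \emph{pattern} consists of a finite set $Z$, a nonnegative rational
matrix $A$ on $Z$ with $A^t\to0$, a rational function $u:Z\to(0,1]$ with
\[
Au\le u,\qquad A(\one-u)\le\one-u,
\]
and a set of \emph{ties}, which are two-element sets $\{z,z'\}$ with
$u(z)=u(z')$. An \emph{orientation} gives each tie a direction
$z\Rightarrow z'$. A \emph{walk} of length $r$ is a sequence
$z_0,z_0',\dots,z_{r-1},z_{r-1}',z_r$ in which $z_i'=z_i$ or
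$z_i\Rightarrow z_i'$ for each $i<r$. Its \emph{weight} is
$u(z_r)\prod_{i<r}A(z_i',z_{i+1})$.
\end{definition}

Thus a walk follows $A$, but it may jump along an oriented tie before each
move.

\begin{lemma}\label{lm:hard}
Fix a pattern, an integer $n\ge1$ with $A^nu\le\epsilon\one$, and numbers
$c\ge1$ and $\epsilon'>0$. Suppose that every orientation has a walk of some
length $r\ge c(n+2)$ and weight greater than $(36|Z|)^r\epsilon'$. Unless
$\NP=\RP$, for every $T\ge(n+4)^2$, no planner or learner attains error
$\epsilon'$ at horizon $\lceil cT\rceil$. If $u=\one$, this holds on
instances with $U^*=\one$.
\end{lemma}
\begin{proof}
We use the following consequence of H\aa stad's theorem on set splitting
\cite{Has}. Given a $4$-uniform hypergraph $(\calX,E)$, it is $\NP$-hard to
distinguish the case in which some $2$-coloring has no monochromatic edge
from the case in which every $2$-coloring has at least $|E|/9$ of them.

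Let $D=\lfloor T/(n+1)\rfloor$. Then $D\ge n+4$ and
$(n+1)D\le T\le(n+2)D$. We build an MDP with states $z^{\rm in}$ and
$z^{\rm out}$ for each $z\in Z$. At $z^{\rm in}$, a route is drawn uniformly
from one direct route and the ties that contain $z$.
\begin{itemize}
\item The direct route reaches $z^{\rm out}$ in three steps.
\item The route of a tie $\tie$ begins with a step to the state
$(\tie,z,e)$, for a uniform $e\in E$. There the policy chooses $x\in e$ and
moves to $(\tie,x)$. At $(\tie,x)$ it chooses $z'\in\tie$ and moves to
$z'^{\,\rm out}$.
\end{itemize}
The state $(\tie,x)$ does not record $z$. From $z^{\rm out}$ the system
follows a path of $D-4$ steps. It then moves to $z'^{\,\rm in}$ with
probability $A(z,z')$, to $\goal$ with probability $(u-Au)(z)$, and
otherwise to an absorbing state $\fail$. The conditions on a pattern make
these probabilities valid. If $u=\one$, we omit $\fail$.

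Extend $u$ to the intermediate states in the obvious way, with
$u(\goal)=1$ and $u(\fail)=0$. Every action preserves the expectation of
$u$. The direct routes and the condition $A^t\to0$ ensure that every
randomized policy is absorbed almost surely. Hence $U^*=u$, every policy is
optimal, and
\begin{equation}\label{eq:mass}
U^*(v)-U^f(v,t)=\E_v^f[u(X_t);\ X_t\ne\goal].
\end{equation}

Suppose that a proper $2$-coloring exists. For each tie, name the two
colors by the elements of the tie. At $(\tie,z,e)$ choose a vertex of color
$z$, and at $(\tie,x)$ choose the color of $x$. Then $z^{\rm in}$ always
leads to $z^{\rm out}$. So \eqref{eq:mass} equals $A^nu(z)\le\epsilon$ for
$v=z^{\rm in}$ and $t=nD$. Every state reaches an in-state or is absorbed
within $D$ steps. The MDP is therefore $(\epsilon,T)$-mixing.

In the other case, take any randomized policy $f$ and any tie
$\tie=\{z,z'\}$. Color $x$ by a choice that $f$ makes at $(\tie,x)$ with
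probability at least $1/2$. For one color, say $z'$, at least $|E|/18$
edges have only that color. Orient $z\Rightarrow z'$. There are at most
$|Z|$ routes, so $z^{\rm in}$ leads to $z'^{\,\rm out}$ with probability at
least $1/(36|Z|)$. Each direct route is at least as likely. Apply
\eqref{eq:mass} to the walk supplied for this orientation. We get
$\err(f,rD)>\epsilon'$, and $rD\ge\lceil cT\rceil$.

There are finitely many orientations, so we may enlarge $\epsilon'$ slightly
and assume that it is rational. Run the supposed algorithm within its time
bound, simulating any samples. Compute $\err(f,\lceil cT\rceil)$ exactly,
and accept if it is at most $\epsilon'$. This accepts with probability at
least $1/2$ in the first case and never in the second.
\end{proof}

\section{Polynomial-time algorithms for planning and learning}

\begin{theorem}\label{th:planup}
A deterministic planner attains error $3\epsilon$ at horizon
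$(L_\epsilon+O(L_\epsilon^{4/5}))\,T$.
\end{theorem}
\begin{proof}
Compute $U^*$ and allow only conserving actions on $W$. Use the notation of
Section~\ref{sec:pot}, with $1/\eta\ge10$ an integer of order
$L_\epsilon^{1/5}$. Let $\Lambda=\ln(B+1/\epsilon)$, so that
$w\le\Lambda$. Choose an integer $n$ with
$0\le n-T\ln\Lambda/(2\kappa)\le2$, and put
\[
N=2(4b+7)/\zeta,\qquad H=2n+N,\qquad\xi=1/H.
\]
Let $\Theta$ consist of the numbers $\theta_j=j\kappa/T$ with $|j|\le n$.
By Lemmas~\ref{lm:lift} and~\ref{lm:drift}, we find in polynomial time a
policy $f$ and a function $\phi:W\to[0,\ln2]$ that satisfy \eqref{eq:lift}.
Extend $f$ arbitrarily outside $W$.

Write $F_j=\psi[\phi+\theta_j]$. Since $e^{\theta_n}\ge\sqrt\Lambda$,
\begin{equation}\label{eq:ends}
F_n=Y\ge y,\qquad F_{-n}\le e^2\one.
\end{equation}
For $-n<j\le n$, set $\beta_j=0$ if $e^{\theta_{j-1}}\ge\sqrt{b+1}$, and
set $\beta_j=2\sqrt{b+1}\,(e^{\theta_j}-e^{\theta_{j-1}})$ otherwise. The
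sum telescopes, and $e^{\kappa/T}\le2$ gives $\sum_j\beta_j\le4(b+1)$. We
claim that
\begin{equation}\label{eq:sweep}
K_fF_j\le e^{\xi+\beta_j}F_{j-1}.
\end{equation}
At high states this follows directly from \eqref{eq:lift}. Consider a low
state. If $e^{\theta_{j-1}}\ge\sqrt{b+1}$, then at this state
$F_{j-1}=Y\ge K_fY\ge K_fF_j$. Otherwise, \eqref{eq:lift} gives
$K_fF_j\le e^\xi F_j$, and
\[
\ln F_j-\ln F_{j-1}\le e^\phi\sqrt w\,(e^{\theta_j}-e^{\theta_{j-1}})
\le\beta_j.
\]
This proves the claim.

We recover the losses $\beta_j$ by pausing at $j=0$. As $w\ge4$, we have
$\ln F_0=e^\phi\sqrt w\ge1$. By \eqref{eq:lift} and $\pi\ge\zeta$,
\begin{equation}\label{eq:pause}
K_fF_0\le e^\xi\exp(e^{-\zeta}\ln F_0)\le e^{\xi-\zeta/2}F_0.
\end{equation}
Apply \eqref{eq:sweep} for $j=n,\dots,1$, then \eqref{eq:pause} $N$ times,
and then \eqref{eq:sweep} for $j=0,\dots,1-n$. With \eqref{eq:ends} we
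obtain
\[
K_f^Hy\le\exp\bigl(1+4(b+1)-(4b+7)+2\bigr)\one=\one.
\]

Let $\sigma$ be the exit time from $W$. Since $f$ is conserving on $W$, for
$v\in W$ we have
\begin{align*}
U^*(v)&=\E_v^f[U^*(X_{\sigma\wedge H})]\\
&\le U^f(v,H)+2\epsilon+\epsilon K_f^Hy(v).
\end{align*}
The three terms account for leaving $W$ into $\calC$, leaving it elsewhere,
and staying in it. Outside $W$ the error is less than $2\epsilon$. Thus
$\err(f,H)\le3\epsilon$. Finally,
\[
\frac HT\le\frac{\log_2\Lambda}{1-3\eta}+O(\eta^{-4})
=L_\epsilon+O(L_\epsilon^{4/5}).\qedhere
\]
\end{proof}

When all optimal values are $1$, a simpler potential suffices. Every action
is then conserving, so the method also works with an estimated model.

\begin{theorem}\label{th:asup}
Fix $c\ge1$. On instances with $U^*=\one$, a learner, and also a planner,
attains error $5^c\epsilon^{c-1}$ at horizon $\lceil cT\rceil$.
\end{theorem}
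\begin{proof}
Let $H=\lceil cT\rceil$ and apply Lemma~\ref{lm:sim} with
$\alpha=\epsilon^c/H$. A planner uses the true model instead. Let
$\overline K_f$ be the empirical transition matrix on $V\setminus\calC$.
Then $\overline K{}_*^T\one\le2\epsilon\one$. Put $x=1/(2\epsilon)\ge2$,
$g_t=\one+x\overline K{}_*^t\one$, and $\Phi=\frac1T\sum_{t<T}\ln g_t$. We
have $0\le\Phi\le\ln(1+x)$ and $\overline K_*g_t\le g_{t+1}$. H\"older's
inequality gives
\[
\overline K_*e^\Phi\le(g_1\cdots g_T)^{1/T}
\le\Bigl(\frac2{1+x}\Bigr)^{1/T}e^\Phi.
\]
Apply Lemma~\ref{lm:lift} with $\psi_v=\exp$, $\Theta=\{0\}$,
$\zeta=\xi=1/(10T)$ and $\pi=\frac1T\ln\frac{1+x}2-\zeta$. As
$2e^{1/5}<2.5$, it returns $f$ and $\phi$ with $1\le e^\phi\le1+x$ and
$\overline K_fe^\phi\le(2.5/(1+x))^{1/T}e^\phi$. Hence
\[
\overline K{}_f^H\one\le2.5^c(1+x)^{1-c}\one
\le\tfrac125^c\epsilon^{c-1}\one.
\]
Returning to the true model adds at most $\epsilon^c$.
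\end{proof}

In general a learner cannot identify the conserving actions. It can instead
charge a small price for every step.

\begin{theorem}\label{th:learnup}
A learner attains error $3\epsilon$ at horizon
$60T\lceil\log_2(2/\epsilon)\rceil$. With an $\NP$ oracle, a learner attains
error $3\epsilon$ at horizon $T$.
\end{theorem}
\begin{proof}
Let $\lambda=\epsilon/(6T)$ and apply Lemma~\ref{lm:sim} with
$\alpha=\lambda/2$. By linear programming, find the least $G\ge0$ that
equals $1$ on $\calC$ and satisfies $G\ge\overline\Delta_aG-\lambda$ outside
$\calC$ for all $a$. Then $G\le1$. At each state of
$W'=\{v\notin\calC:G(v)>0\}$, some action gives equality. Let $f$ choose
such an action, and define $f$ arbitrarily elsewhere. In the true model,
$\Delta_fG\ge G+\lambda/2$ on $W'$, and $\Delta_{f^*}G\le G+3\lambda/2$
outside $\calC$.

Let $\sigma$ be the exit time from $W$ under $f^*$. By \eqref{eq:promise}
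and $y\ge2$, we have $\Pr(\sigma>T)\le1/2$ from every state, so
$\E\sigma\le2T$. Also $G\ge U^*-2\epsilon$ outside $W$. Optional stopping
gives
\[
G(v)\ge\E_v^{f^*}G(X_\sigma)-3\lambda T\ge U^*(v)-5\epsilon/2.
\]
Let $\sigma'$ be the exit time from $W'$ under $f$. Optional stopping at
$\sigma'\wedge t$, with $t\to\infty$, shows that $\E\sigma'$ is finite and
that
\[
U^*(v)\ge\Pr\nolimits_v^f(X_{\sigma'}\in\calC)
\ge G(v)+\tfrac\lambda2\,\E_v^f\sigma'.
\]
Hence $\E^f_v\sigma'\le30T$ for every $v$, and so
$\Pr(\sigma'>60Tk)\le2^{-k}$. Taking $k=\lceil\log_2(2/\epsilon)\rceil$
proves the first claim.

For the second claim, take $\alpha=\epsilon/(4T)$. Let $\bar u(v)$ be the
best $T$-step value of a time-dependent policy in the empirical model,
computed by value iteration. Then
\[
U^*-5\epsilon/4\le\overline U{}^{f^*}(\cdot,T)\le\bar u\le U^*+\epsilon/4.
\]
So some policy $f$, for instance $f^*$, satisfies
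$\overline U{}^f(\cdot,T)\ge\bar u-3\epsilon/2$. Finding one is an $\NP$
search problem. Any such $f$ has
$U^f(\cdot,T)\ge\bar u-7\epsilon/4\ge U^*-3\epsilon$.
\end{proof}

\section{Examples}

We give three families of MDPs, which match the three algorithms.

\subsection{The loop}

\begin{theorem}\label{th:aslow}
Assume $\NP\ne\RP$, and fix $c\ge1$ and $\eta>0$. For every sufficiently
small $\epsilon$ and every sufficiently large $T$, no planner or learner
attains error $\epsilon^{c-1+\eta}$ at horizon $\lceil cT\rceil$, even on
instances with $U^*=\one$.
\end{theorem}
\begin{proof}
Fix an integer $J\ge2$ with $(c+2)/J\le\eta/2$, and let
$p=1/\lceil\epsilon^{-1/J}\rceil$. The pattern is a cycle of length
$n=J^2+J$. Its nodes are $\dn_0,\dots,\dn_{J^2}$ and $\up_0,\dots,\up_J$,
where $\up_0=\dn_0$ and $\up_J=\dn_{J^2}$. Set
\[
A(\dn_i,\dn_{i-1})=1,\quad A(\up_i,\up_{i+1})=p,\quad u=\one.
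\]
Then $A^nu=p^J\one\le\epsilon\one$. The ties are $\{\up_i,\dn_{iJ}\}$ for
$0<i<J$.

Given an orientation, let $i$ be the largest index with
$\dn_{iJ}\Rightarrow\up_i$, or $i=0$ if there is none. Then either $i+1=J$
or $\up_{i+1}\Rightarrow\dn_{(i+1)J}$. A walk can therefore go from
$\dn_{iJ}$ up one floor and back in $J+1$ moves, at a cost of one factor
$p$. Descend from $\dn_{J^2}$ to $\dn_0$, and insert this detour
$j=\lceil(c-1)J+c+1\rceil$ times. The length is
$r=J^2+j(J+1)\ge c(n+2)$, and the weight is
\[
p^j\ge2^{-j}\epsilon^{j/J}\ge2^{-j}\epsilon^{c-1+\eta/2}.
\]
Since $j$, $r$ and $|Z|$ do not depend on $\epsilon$, Lemma~\ref{lm:hard}
applies when $\epsilon$ is small.
\end{proof}

Thus, on these instances and for small $\epsilon$, error $3\epsilon$ is
attainable at every fixed stretch above $2$ and, unless $\NP=\RP$, at no
fixed stretch below $2$.

\subsection{Values on many scales}

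In the next pattern, the ratio $U^*/\epsilon$ is squared from one scale to
the next. The policy can divide a delay of about $T$ steps at each scale
between runs whose value is falling and runs whose value is rising. A run
that first falls and then rises incurs the whole delay.

\begin{theorem}\label{th:planlow}
Assume $\NP\ne\RP$, and fix $R\ge1$. For every sufficiently small $\epsilon$
and every $T$ that is sufficiently large in terms of $\epsilon$, no planner
attains error $R\epsilon$ at horizon
$(L_\epsilon-O(\log L_\epsilon))\,T$.
\end{theorem}
\begin{proof}
Let $m$ be the largest integer with $2^{m^42^m}\le1/(2\epsilon)$. Then
$m=L_\epsilon-O(\log L_\epsilon)$. Put $J=m^2$ and $y_k=2^{m^42^k}$, so that
$y_{k+1}=y_k^2$. Scale $k\in\{0,\dots,m\}$ has nodes $z_{k,0},\dots,z_{k,J}$
and, if $k\ge1$, a node $s_k$. All of them have $u=\epsilon y_k\le1/2$. The
nonzero entries of $A$ are as follows.
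\begin{itemize}
\item \emph{Ticks} $z_{k,j}\to z_{k,j-1}$, for $j\ge1$, have entry $1/4$.
\item \emph{Drops} $z_{k,J}\to z_{k-1,J}$ and $s_k\to z_{k-1,J}$, for
$k\ge1$, have entry $1/4$.
\item \emph{Climbs} $z_{k,0}\to z_{k+1,0}$ and $z_{k,0}\to s_{k+1}$, for
$k<m$, have entry $1/(4y_k)$.
\end{itemize}
The ties are $\{s_k,z_{k,j}\}$ for $k\ge1$ and $0<j<J$. Each node has at
most two outgoing moves. Each move satisfies $A(z,z')\le1/4$ and
\begin{equation}\label{eq:move}
A(z,z')u(z')\le u(z)/4.
\end{equation}
So this is a pattern.

Let $n=J+2m+3$. A path of $A$ that avoids the nodes $s_k$ consists of
drops, then ticks, then climbs, and it has at most $J+2m$ moves. Every path
with $n$ moves therefore has some $s_{k+1}$ in its interior, and so it
contains the segment
\[
z_{k,0}\to s_{k+1}\to z_{k,J}.
\]
The factor $1/y_k$ of this climb cancels the factor $y_k$ in $u(z_{k,J})$.
Applying \eqref{eq:move} to the later moves, we see that the path has
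weight at most $4^{-n}\epsilon$. At most $2^n$ such paths start at any
node, so $A^nu\le\epsilon\one$.

Fix an orientation. For $k\ge1$, let $j_k$ be the least $j$ with
$z_{k,j}\Rightarrow s_k$, or $j_k=J$ if there is none. Start a walk at
$z_{m,J}$. For $k=m,\dots,1$, tick down to $z_{k,j_k}$, jump to $s_k$ if
$j_k<J$, and drop to $z_{k-1,J}$. This takes $J-j_k+1$ moves. At scale $0$,
make $J$ ticks.

Next, for $k=1,\dots,m$, go from $z_{k-1,0}$ to $z_{k,0}$ in $j_k$ moves.
If $j_k=1$, climb directly. Otherwise climb to $s_k$, jump to
$z_{k,j_k-1}$, and tick down. The jump is available because $j_k$ is
minimal.

The walk has length $r=m(J+1)+J\ge(m-2)(n+2)$. Its weight is
\[
4^{-r}\epsilon y_m\prod_{k<m}y_k^{-1}=4^{-r}2^{m^4}\epsilon.
\]
Both $r$ and $|Z|$ are $O(m^3)$, so the weight exceeds $(36|Z|)^rR\epsilon$
for large $m$. Apply Lemma~\ref{lm:hard} with $c=m-2$.
\end{proof}

\subsection{Values that samples do not reveal}

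The mixing assumption places no restriction on how slowly a state of value
at most $\epsilon$ realizes that value. Such states can nevertheless decide
which actions are optimal elsewhere.

\begin{theorem}\label{th:learnlow}
Assume $\NP\ne\RP$, and fix an integer $R\ge1$. There are $c_0,T_0>0$ such
that, for every sufficiently small $\epsilon$ and every $T\ge T_0$, no
learner attains error $R\epsilon$ at horizon $c_0T\ln(1/\epsilon)$. This
holds even for MDPs with two actions and a unique optimal policy.
\end{theorem}
\begin{proof}
Let $R'=2R+1$ and $g=600R'$. By \cite{AFWZ}, there is a constant $d$ such
that it is $\NP$-hard to approximate the maximum independent set within a
factor $g$ in graphs of maximum degree at most $d$. Put
\[
T_0=g(d+1),\qquad c_0=\frac1{4T_0\ln(2dT_0)},
\]
and let $H=c_0T\ln(1/\epsilon)$. Take such a graph, with vertex set $\calX$
and a maximum independent set $I$. Its density $\rho=|I|/|\calX|$ is at
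least $1/(d+1)$. Set
\[
\beta=\frac\rho g,\quad m=\Bigl\lfloor\frac1{8\beta}\Bigr\rfloor,\quad
\lambda=\frac{\rho\epsilon}{16},\quad
D=\Bigl\lfloor\frac T{2m+1}\Bigr\rfloor.
\]
Then $\beta\ge1/T_0$ and $2m+1\le T_0$, so $D\ge T/(2T_0)$.

\emph{The MDP.} Besides the absorbing states $\goal$ and $\fail$, there is
a slow state $o_x$ for each $x\in\calX\cup\{0\}$. It moves to $\goal$ with
probability $\nu h_x$, moves to $\fail$ with probability $\nu(1-h_x)$, and
otherwise stays put. Here $\nu>0$ will be chosen later,
$h_x=\epsilon$ for $x\in I\cup\{0\}$, and $h_x=\epsilon/4$ otherwise. To
\emph{exit through $x$} is to move to $\goal$ or to $o_x$, each with
probability $1/2$.

The decision states are $(i,x)$, for levels $1\le i\le m$ and $x\in\calX$.
Each has two actions. An action follows its own path of $D-1$ steps and
then makes one random step.
\begin{itemize}
\item \emph{Try} moves to $(i,x')$ with probability $1/(2d)$ for each
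neighbor $x'$ of $x$. Otherwise it exits through $x$.
\item \emph{Skip} moves to $\fail$ with probability $\lambda$. Otherwise it
moves to a uniform state of level $i-1$, or exits through $0$ if $i=1$.
\end{itemize}

\emph{The mixing assumption.} Let $f^*$ try on $I$ and skip elsewhere.
Every exit under $f^*$ has value $\bar u=(1+\epsilon)/2$. After a skip, the
probability of another skip is at most $1-\rho/2$. The expected number of
skips is thus at most $2/\rho$, and the probability of failing in a skip is
at most $\epsilon/8$. Hence the values of the decision states under $f^*$
lie in $[\bar u-\epsilon/8,\bar u]$. Likewise, the value $u_i$ of skipping
at level $i$ and then following $f^*$ lies in $[\bar u-\epsilon/8,\bar u)$.

If $x\in I$, all neighbors of $x$ skip, so trying at $(i,x)$ has value at
least $(\bar u+u_i)/2>u_i$. If $x\notin I$, an exit through $x$ has value
$\bar u-3\epsilon/8$, so trying has value at most
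$\bar u-3\epsilon/16<u_i$. By the characterization of $U^*$ in
Section~\ref{sec:known}, $f^*$ is the unique optimal policy. It takes at
most two actions per level, after completing any action in progress. Within
$(2m+1)D\le T$ steps it is therefore absorbed or in a slow state, whose
value is at most $\epsilon$. The MDP is $(\epsilon,T)$-mixing for every
$\nu$.

\emph{Decoding a policy.} Let $f$ be a randomized policy with
$\err(f,H)\le R\epsilon$. At a decision state $v$, the value $U^f(v,H)$ is
at least $\bar u-(R+1/8)\epsilon$. It is also at most $\bar u$ times the
probability of exiting within $H$ steps. Hence
\begin{equation}\label{eq:exit}
\Pr\nolimits_v^f(\text{no exit within $H$ steps})\le R'\epsilon.
\end{equation}
Let $I_i$ be the set of vertices $x$ such that $f$ tries at $(i,x)$ with
probability at least $\beta$. If $I_i$ contains an edge, a run can move back
and forth along it for $\lceil H/D\rceil$ actions. This has probability at
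least
\[
\Bigl(\frac\beta{2d}\Bigr)^{H/D+1}\ge\frac{\sqrt\epsilon}{2dT_0},
\]
which contradicts \eqref{eq:exit} for small $\epsilon$. So every $I_i$ is
independent.

Suppose that $|I_i|<\beta|\calX|$ for all $i$. Then, at a uniform state of
any level, $f$ skips with probability at least $1-2\beta$. We have
$g\epsilon/256\le m\lambda\le g\epsilon/128\le1/4$ for small $\epsilon$.
From a uniform state of level $m$, the probability of failing in a skip is
at least
\[
\sum_{j=1}^m(1-2\beta)^j(1-\lambda)^{j-1}\lambda
\ge\frac{m\lambda}2\ge\frac{g\epsilon}{512}>R'\epsilon.
\]
This again contradicts \eqref{eq:exit}. So some $I_i$ is an independent set
of size at least $|I|/g$.

\emph{The simulation.} Given $\rho$, the learner's input does not depend on
$I$ or $\nu$, and neither does its time bound $N$. Take $\nu=1/(12N)$. We
answer every sample request at a slow state by the self-loop, and we draw
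all other samples from their known distributions. This requires no
knowledge of $I$. It differs from a true interaction with probability at
most $1/12$, plus an arbitrarily small error from using random bits. With
probability at least $1/2$, we therefore obtain a policy with
$\err(f,H)\le R\epsilon$.

Run this procedure for each candidate $\rho=k/|\calX|\ge1/(d+1)$ with
$k\le|\calX|$, and return the largest independent set found among the sets
$I_i$. This is a randomized polynomial-time $g$-approximation. It follows
that $\NP\subseteq\mathsf{BPP}$, and hence that $\NP=\RP$.
\end{proof}

\begin{corollary}
Some learner attains error $3\epsilon$ at horizon $T$, for all $\epsilon$
and $T$, if and only if $\NP=\RP$.
\end{corollary}
\begin{proof}
If $\NP=\RP$, the oracle in Theorem~\ref{th:learnup} can be simulated with
high probability. Otherwise, apply Theorem~\ref{th:learnlow} with $R=3$ and
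$c_0\ln(1/\epsilon)\ge1$.
\end{proof}

The lower bounds remain valid if $T$ must equal the mixing time of $f^*$.
It suffices to add a separate path of $T$ steps that ends in $\goal$.

\section{Conclusion and future work}

Assuming $\NP\ne\RP$, we determined how much of the horizon guarantee of
\cite{FT} a polynomial-time algorithm can retain with a memoryless policy.
For small $\epsilon$ and large $T$, the threshold stretch is $2$ when all
optimal values are $1$. In general it is $(1+o(1))\log_2\log_2(1/\epsilon)$
for a known model, and $\Theta(\log(1/\epsilon))$ for a model learned from
a simulator with known structure.

Two questions remain. First, our bounds for learning match only up to a
constant factor, and we do not know how the best constant depends on the
permitted multiple $R$ of $\epsilon$. Second, the lower bounds concern
policies whose only memory is the specification automaton. With a counter
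up to $T$, value iteration on the empirical model needs no stretch. It
would be interesting to find the polynomial-time thresholds, under the same
mixing assumption, when a few additional memory states are allowed.

\appendix

\begin{proof}[Proof of Lemma~\ref{lm:concave}]
Write $w=\ln Y\ge b$, $\gamma_t=\ln g_t$ and $r_t=\gamma_t/w\in[0,1]$. Let
$\langle\cdot\rangle$ denote the average over $t=0,\dots,T-1$. The function
in question is $\min\{Y,e^\ell\}$, where $\ell=e^h$ and
\[
h=\theta+\tfrac12\ln w+\tfrac{1-\eta}2\langle\mu(r_t)\rangle.
\]
Put $a_t=\frac{1-\eta}2\mu'(r_t)$ and $a=\frac12-\langle r_ta_t\rangle$. By
\eqref{eq:mu},
\begin{equation}\label{eq:weights}
a\ge\eta/2,\qquad\eta/2\le a_t\le1,\qquad
a+\langle a_t\rangle\le1-\eta/2.
\end{equation}
For fixed $g$ we have $\partial h/\partial w=a/w>0$. This proves
monotonicity in $Y$.

Now restrict $(Y,g)$ to an affinely parametrized segment in $\Omega$, and
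denote derivatives along it by dots. Then $\ddot w=-\dot w^2$,
$\ddot\gamma_t=-\dot\gamma_t^2$, and
\[
\dot r_t=\frac{\dot\gamma_t-r_t\dot w}w,\qquad
\ddot r_t=\frac{\ddot\gamma_t-r_t\ddot w-2\dot r_t\dot w}w.
\]
Let $\Gamma=a\dot w^2+\langle a_t\dot\gamma_t^2\rangle$. Since
$\dot h=(a\dot w+\langle a_t\dot\gamma_t\rangle)/w$, the Cauchy--Schwarz
inequality and \eqref{eq:weights} give
\[
\dot h^2\le(1-\eta/2)\,\Gamma/w^2.
\]
As $\mu'$ is $4$-Lipschitz, $\dot h$ is Lipschitz, and almost everywhere
\begin{align*}
\ddot h&\le-\frac\Gamma w
+\Bigl\langle2\dot r_t^2+\frac{2|\dot r_t||\dot w|}w\Bigr\rangle\\
&\le-\frac\Gamma w
+\frac{4\langle(|\dot\gamma_t|+|\dot w|)^2\rangle}{w^2}
\le-\frac\Gamma w+\frac{16\,\Gamma}{\eta w^2}.
\end{align*}
The last step uses the lower bounds in \eqref{eq:weights}.

The second derivative of $e^\ell$ is
$\ell e^\ell(\ddot h+(1+\ell)\dot h^2)$. Wherever $\ell<w+1$, we have
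\[
\ddot h+(1+\ell)\dot h^2
\le\frac\Gamma{w^2}\Bigl(\frac{16}\eta+2-\frac{\eta w}2\Bigr)\le0,
\]
because $w\ge36/\eta^2$. So $e^\ell$, and hence $\min\{Y,e^\ell\}$, is
locally concave on the part of the segment where $\ell<w+1$. Where
$\ell>w$, the minimum equals the affine function $Y$. These two relatively
open sets cover the segment, and a locally concave function on a segment is
concave.
\end{proof}

\end{document}
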